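# Lincoln's Sequent Makes First-Order Multiplicative-Additive Linear Logic Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naïve Skolemisation is unsound for linear logic, as Lincoln's sequent $\forall x.(A\otimes B(x))\vdash A\otimes\forall x.B(x)$ shows. The usual remedy is to constrain the Skolemisation. We ask what happens if one enlarges the logic instead, retaining cut. First-order multiplicative-additive linear logic is decidable, but we prove that it becomes undecidable when Lincoln's sequent is added as an axiom scheme, even with only unary predicates and no function symbols. The same holds for its least extension for which naïve Skolemisation is sound. In the additive-free language of Bruni, Ritter and Schürmann, adding their two counterexamples as axioms makes derivability undecidable on sequents of one fixed shape, on which it is otherwise ordinary unification. The purely multiplicative case remains open.

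## 1 Introduction

First-order theorem provers usually dispose of quantifiers early: Skolemisation removes the Eigen-variables and unification finds the witnesses. In linear logic this method accepts too much. Bruni, Ritter and Schürmann [7] display two underivable sequents whose naïve Skolemisations are derivable, the first due to Lincoln [16]:

$$\forall x.(A\otimes B(x))\vdash A\otimes\forall x.B(x)\qquad(S_\otimes)$$

$$\forall x.\,!A(x)\vdash\ !\forall x.A(x)\qquad(S_!)$$

They respond by keeping the logic and adding an admissibility check to the Skolemisation.

One could also keep the Skolemisation and add these sequents to the logic. This looks cheap. Neither sequent copies or discards a formula. Both become identities when quantifiers and terms are erased, so they add no propositional theorems. What does proof search in the enlarged logic cost?

For example, let $U=\forall y.p(y)$ and consider

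$$\forall x.\big(p(x)\otimes(p(f(x))\multimap g)\big)\vdash (U\multimap g)\otimes U\qquad\text{and}\qquad (U\multimap g)\otimes U\vdash g .$$

Both have derivable naïve Skolemisations. Cutting them gives

$$\forall x.\big(p(x)\otimes(p(f(x))\multimap g)\big)\vdash g .$$

This sequent contains nothing to Skolemise, and linear logic rejects it because $x$ does not unify with $f(x)$. The new axioms therefore reach further than the Skolemisation that motivates them.

In this paper we show that they reach far enough to simulate counter machines, in two independent ways. With $\oplus$ and its unit, $(S_\otimes)$ allows certain linear hypotheses to be used without being consumed. With $\&$, or with $!$ and $(S_!)$, it lets semi-unification take the place of unification.

Section 2 introduces the logics and their models. Sections 3 and 4 give the two encodings, Section 5 proves them correct, and Section 6 concludes and discusses related work.

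*Contributions:* First-order multiplicative-additive linear logic (MALL) is NEXPTIME-complete, and PSPACE-complete without function symbols [17, 18]. We prove that with $(S_\otimes)$ and cut even its monadic function-free fragment is undecidable, in the intuitionistic, classical and affine versions. With function symbols, one propositional skeleton suffices, and if $(S_!)$ is also added this skeleton can be taken in the language of [7]. The results hold for every further extension that is sound for the finite chains of Definition 2. This includes the least extension for which naïve Skolemisation is sound.

## 2 Linear Logic with Quantifier Shifts

We write $\mathrm{ILL}[\mathcal C]$ for the usual sequent calculus of first-order intuitionistic linear logic, with cut, over a set $\mathcal C\subseteq\{\otimes,\multimap,\&,\oplus,\mathbf 0,!,\forall,\exists\}$. We always assume that $\mathcal C$ contains $\otimes,\multimap,\forall$. Here $\mathbf 0$ is the unit of $\oplus$, and $\neg A$ abbreviates $A\multimap\mathbf 0$.

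Adding $(S_\otimes)$ means adding all its instances, with $x$ not free in $A$, as initial sequents, and likewise for $(S_!)$. By iteration, both schemes extend to blocks of quantifiers. We identify a calculus with its set of derivable sequents.

A quantifier occurrence is *strong* if its rule introduces an Eigen-variable, and *weak* otherwise. The *naïve Skolemisation* $sk(S)$ of a closed sequent $S$ deletes each strong quantifier. Its variable is replaced by a new function symbol applied to the variables of the enclosing weak quantifiers.

**Definition 1 (Skolem logic).** A *Skolem logic* over $\mathcal C$ is a set $\mathcal L$ of sequents such that:

1. $\mathcal L$ is closed under the axioms and rules of $\mathrm{ILL}[\mathcal C]$;
2. $\mathcal L$ is closed under substitution of formulas, possibly with parameters, for predicate symbols;
3. $sk(S)\in\mathcal L$ implies $S\in\mathcal L$.

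These conditions are preserved by intersections, so there is a least Skolem logic $\mathrm{Sk}[\mathcal C]$.

Our countermodels take values in the finite nilpotent minimum chains [10], to which we add an exponential.

**Definition 2 (Chain models).** For $n\ge1$, equip $\{-n,\dots,n\}$ with

$$a\otimes b=\begin{cases}\min(a,b)&a+b>0\\-n&\text{otherwise,}\end{cases}\qquad a\multimap b=\begin{cases}n&a\le b\\\max(-a,b)&\text{otherwise,}\end{cases}\qquad !a=\begin{cases}a&a>0\\-n&\text{otherwise.}\end{cases}$$

A *chain model* is a non-empty first-order structure whose predicates take values in such a chain. We interpret $\&,\forall$ by minimum, $\oplus,\exists$ by maximum, and $\mathbf 0$ by $-n$. A sequent *holds* if, under every assignment, the $\otimes$-product of its hypotheses is at most its conclusion. Let $\mathcal N$ be the set of sequents that hold in all chain models, for all $n$.

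The operation $\otimes$ is associative and commutative, with unit $n$ and residual $\multimap$. Moreover $\neg a=-a$. Hence weakening and the classical rules are sound in these models as well.

**Lemma 1.** (i) Every Skolem logic over $\mathcal C$ contains $(S_\otimes)$, and contains $(S_!)$ if $!\in\mathcal C$. (ii) The $\mathcal C$-sequents in $\mathcal N$ form a Skolem logic.

*Proof.* (i) The atomic instances Skolemise to $\forall x.(g\otimes p(x))\vdash g\otimes p(c)$ and $\forall x.\,!p(x)\vdash\ !p(c)$. These are derivable. Apply conditions 3 and 2.

(ii) The rules other than those for $!$ are sound in every complete commutative residuated lattice. We also have $!a\le a$, $\ !a\le n$ and $!a\,\otimes\,!a=\,!a$. Promotion is sound because $!$ is monotone and fixes every product of $!$-values. Closure under substitution follows by reinterpreting the predicate symbols.

Finally, suppose $S$ fails in a chain model. All minima and maxima are attained. We can therefore interpret the Skolem symbols, outermost first, by elements attaining them. Then $sk(S)$ fails too. ∎

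## 3 Encoding Machines in Formulas

A *machine* $M$ is a deterministic two-counter machine with distinct states $q_0$, $\mathsf{acc}$ and $\mathsf{rej}$. It starts in configuration $(q_0,0,0)$, accepts at $\mathsf{acc}$ and rejects at $\mathsf{rej}$. Every state $q\ne\mathsf{acc},\mathsf{rej}$ has one instruction of one of two forms:

- increment a counter and go to $q'$;
- if a counter is positive, decrement it and go to $q'$, and otherwise go to $q''$.

Accepting and rejecting Turing computations are recursively inseparable, so Minsky's simulation [19] gives the following standard fact.

**Fact.** No decidable set contains every accepting machine and no rejecting machine.

We use unary predicates $c_1,c_2,i,j,o,e$, and a unary predicate $q$ for each state. Write $A\equiv B$ for $(A\multimap B)\otimes(B\multimap A)$, and put

$$\begin{aligned}
[q,x,y]&=\exists z.\big(q(z)\otimes(c_1(z)\equiv i(x))\otimes(c_2(z)\equiv i(y))\big),\\
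\mathit{succ}(x,x')&=\big(j(x)\equiv i(x')\big),\\
K&=\big(\forall x.(e(x)\oplus\neg e(x))\big)\otimes\big(\exists x.e(x)\big)\otimes\big(\exists x.\neg e(x)\big).
\end{aligned}$$

The first two formulas stand in for binary atoms, and $o(x)$ is read as "$x$ is zero". The formula $K$ says that $e$ is decidable and not constant.

An instruction on the first counter gives one or two *transitions* $(Q,P)$:

| | $Q$ | $P$ |
|---|---|---|
| increment | $[q,x,y]$ | $\exists x'.([q',x',y]\otimes\mathit{succ}(x,x'))$ |
| decrement | $[q,x',y]\otimes\mathit{succ}(x,x')$ | $[q',x,y]$ |
| zero | $[q,x,y]\otimes o(x)$ | $[q'',x,y]\otimes o(x)$ |

The second counter is treated symmetrically.

**Definition 3.** The *clause* of a transition $(Q,P)$ is the universal closure of

$$Q\multimap(\neg Q\otimes P\otimes K).$$

Let $\Gamma_M$ consist of one copy of each clause, together with $\forall x\,y.\neg[\mathsf{acc},x,y]$. The sequent $F_M$ is

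$$\Gamma_M,\ K,\ \exists x.\big([q_0,x,x]\otimes o(x)\otimes o(x)\big)\ \vdash\ \mathbf 0 .$$

There are no exponentials in $F_M$, so a cut-free derivation in linear logic can use each clause at most once on a branch. Note that each clause refutes its own premise. This is what will make it reusable.

## 4 Encoding Machines in Terms

**Definition 4 (Triples).** Let $E=(s,t_1,t_2)$ be a triple of terms with variables $\vec x$.

- $E$ is *solvable* if there are substitutions $\sigma,\rho_1,\rho_2$ with $s\sigma\rho_a=t_a\sigma$ for $a=1,2$.
- $E$ is *ranked* if there is a bounded function $r$ from ground terms to positive integers such that $\min(r(t_1\theta),r(t_2\theta))<r(s\theta)$ for every ground substitution $\theta$.

We associate two sequents with $E$:

$$G^{\&}_E:\quad\forall\vec x.\big(p(s)\otimes((p(t_1)\mathbin{\&}p(t_2))\multimap g)\big)\vdash g,$$

$$G^{!}_E:\quad\forall\vec x.\big(!p(s)\otimes((p(t_1)\otimes p(t_2))\multimap g)\big)\vdash g.$$

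In linear logic, a cut-free derivation of either sequent instantiates $\vec x$ once and links both $p(t_a)$ to $p(s)$. Each sequent is therefore derivable exactly when $s,t_1,t_2$ have a common unifier.

Solvability is a form of semi-unification, which is undecidable [9, 14]. We need the stronger fact that solvable triples cannot be separated from ranked ones, so we give a reduction in full.

**Definition 5 (Stack machines).** A *stack machine* has finitely many states and a finite alphabet $\Sigma$. A configuration is a word $w\,q\,w'$, where $q$ is a state, $w\in\Sigma^*$ and $w'\in(\Sigma\cup\{\star\})^*$. The tops of the two stacks are next to $q$. Rules have the forms

$$q\to a\,q',\qquad a\,q\to q',\qquad q\to q'a,\qquad q\,a\to q'\qquad(a\in\Sigma),$$

and at most one rule applies to any configuration. There are distinguished states $\mathsf{start}$ and $\mathsf{alarm}$, and no rule applies in $\mathsf{alarm}$.

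The machine *raises the alarm* if $w\,\mathsf{start}\,\star\to^*w'\,\mathsf{alarm}\,\star$ for some $w,w'$. It is *bounded* if there is an $N$ such that, in every run from every configuration, the length of the right stack stays within $N$ of its initial length.

**From stack machines to triples.** Suppose $\Sigma=\{1,2\}$. Terms are built from constants $\mathsf{yes},\mathsf{no}$ and a pairing symbol, and tuples are nested pairs. Take a variable $x_C$ for each *short* configuration $C$, meaning one of the form $q$, $aq$ or $qb$, with $a\in\Sigma$ and $b\in\Sigma\cup\{\star\}$. Consider the equations

$$\begin{gathered}x_q=\langle x_{q1},x_{q2},x_{q\star}\rangle\ \text{ for each state }q,\qquad x_C=x_{C'}\ \text{ for each rule }C\to C',\\ x_{\mathsf{start}\star}=\mathsf{yes},\qquad x_{\mathsf{alarm}\star}=\mathsf{no}.\end{gathered}\tag{1}$$

Let $\ell$ and $\ell'$ be the tuples of their left and right sides. With a new variable $z$, the *triple of the stack machine* is

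$$s=\langle\langle x_q\rangle_q,\,z,\,z\rangle,\qquad t_a=\langle\langle x_{aq}\rangle_q,\,\ell,\,\ell'\rangle\quad(a=1,2).$$

**From counter machines to stack machines.** We define a stack machine $\mathcal S_M$ using Hooper's idea of nested simulation [12]. Its letters are a tally and finitely many *markers*, which serve as return addresses.

The *count* of a stack is the number of tallies above its topmost marker. We use the name of a stack for its count. A count can be changed by a constant, or compared with one, in boundedly many steps. The machine is stuck if it has to pop $\star$ or an empty stack.

Let $X$ be either stack and $Y$ the other. The procedure $\mathrm{call}(X)$ is:

1. If $X=0$, return.
2. Decrement $X$ and push the return address on $Y$, so that $Y=0$.
3. Run the body.
4. Pop a marker from $Y$, increment $X$, and return to the address popped.

The body is built from one operation, with $c,d\in\{2,3,5\}$:

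```
scale(c,d):
  loop { call(Y); if X < c exit; (X,Y) := (X-c, Y+1) }
  if X = 0 then d' := d (success) else d' := c (failure)
  loop { call(Y); if Y = 0 exit; (X,Y) := (X+d', Y-1) }
```

Suppose the nested calls return and leave the stacks unchanged. From counts $(m,0)$, the operation then succeeds with $(md/c,0)$ if $c$ divides $m$, and fails with $(m,0)$ otherwise. The body has three stages.

- **Test.** Run scale(2,2) and scale(3,3). If either succeeds, leave the body.
- **Simulation.** Run $M$ from $q_0$, with the exponents of 2 and 3 in $X$ as its counters. An increment is scale(5,2) or scale(5,3), and its failure leads to the clean-up. A conditional decrement is scale(2,5) or scale(3,5), and its failure is the zero case. At $\mathsf{acc}$, the whole stack machine stops. At $\mathsf{rej}$, set a flag and go to the clean-up.
- **Clean-up.** Repeat scale(2,5) until it fails, and then scale(3,5) until it fails.

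The *local state* consists of the position in the body, $d'$, the latest outcome, and the flag, which is clear on entry to a call. The return address of a nested call is the caller's local state. The finite control also records which stack is $X$. The two stacks exchange roles at each nested call and return.

In state $\mathsf{start}$, the machine calls the procedure on the left stack with one special return address. A return to this address enters $\mathsf{alarm}$ if the returning call's flag is set, and stops otherwise.

Finally, we code the letters by blocks of equal length over $\{1,2\}$. Let $E_M$ be the triple of the coded machine. Both $F_M$ and $E_M$ are computable from $M$.

## 5 Meta Theory

For each encoding we turn an accepting run into a derivation and a rejecting run into a chain countermodel. The Fact then gives undecidability for every set of sequents in between.

### 5.1 Correctness of the Formula Encoding

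In this subsection we work in $\mathrm{ILL}[\otimes,\multimap,\oplus,\mathbf 0,\forall,\exists]+(S_\otimes)$. Call a multiset $\Delta$ *refutable* if $\Delta\vdash\mathbf 0$ is derivable. Any multiset containing a refutable one is refutable, by a cut with the left rule for $\mathbf 0$.

**Lemma 2 (Exchange).** Suppose $H\vdash A_1\otimes B_1$ and $H\vdash A_2\otimes B_2$ are derivable. If $\Delta,A_1,B_2$ and $\Delta,A_2,B_1$ are refutable, then so is $\Delta,K,H$.

*Proof.* With $x$ fresh, put

$$A=A_1\oplus A_2,\qquad B(x)=(e(x)\otimes B_1)\oplus(\neg e(x)\otimes B_2).$$

A case distinction gives $H,\ e(x)\oplus\neg e(x)\vdash A\otimes B(x)$. By $\forall L$, $\forall R$ and a cut with $(S_\otimes)$,

$$H,\ \forall x.(e(x)\oplus\neg e(x))\vdash A\otimes\forall x.B(x).$$

After opening the other two factors of $K$, it remains to refute

$$\Delta,\ e(u),\ \neg e(v),\ A,\ \forall x.B(x).$$

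Split $A$. In the case $A_1$, instantiate $x$ by $v$ and split $B(v)$. One branch contains $e(v),\neg e(v)$, and the other contains $\Delta,A_1,B_2$. In the case $A_2$, instantiate $x$ by $u$ and split $B(u)$. One branch contains $\Delta,A_2,B_1$, and the other contains $e(u),\neg e(u)$. All four branches are refutable. ∎

**Lemma 3 (Reuse).** Let $W$ be the clause of a transition, and let $(Q,P)$ be an instance of that transition. If $\Delta,K,W,P$ is refutable, then so is $\Delta,K,W,Q$.

*Proof.* Put $H=W\otimes Q$. Then

$$H\vdash W\otimes Q\qquad\text{and}\qquad H\vdash\neg Q\otimes(P\otimes K).$$

The multiset $\Delta,W,P\otimes K$ is refutable by assumption. The multiset $\Delta,\neg Q,Q$ is refutable outright. Apply Lemma 2. ∎

**Lemma 4.** If $M$ accepts, then $F_M$ is derivable.

*Proof.* A *representation* of a configuration $(q,a,b)$ is a multiset

$$[q,u_a,v_b],\quad o(u_0),\quad o(v_0),\quad \mathit{succ}(u_k,u_{k+1})\ \ (k<a),\quad \mathit{succ}(v_k,v_{k+1})\ \ (k<b),$$

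where the variables need not be distinct. We show by backward induction along the run that $\Gamma_M,K,\Delta$ is refutable for every representation $\Delta$ of the current configuration.

At the last configuration, use $\forall x\,y.\neg[\mathsf{acc},x,y]$. At an earlier one, $\Delta$ contains the factors of $Q$ for an instance $(Q,P)$ of the transition taken next. Replace them by $P$, and open $P$ by $\exists L$ and $\otimes L$ as needed. The result represents the next configuration. The induction hypothesis and Lemma 3 give the claim.

Opening the last hypothesis of $F_M$ yields a representation of $(q_0,0,0)$. ∎

**Lemma 5.** If $M$ rejects, then $F_M\notin\mathcal N$.

*Proof.* Let $(q_k,a_k,b_k)$, for $0\le k\le T$, be the run. Then $T\ge1$, all counter values are at most $T$, and no configuration repeats.

Take the domain $\{0,\dots,T\}$. Put $n=2T+1$ and $\nu_k=k-2T$, so that $-n<\nu_k\le-T$. Define

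$$i(k)=k,\qquad j(k)=k+1,\qquad c_1(k)=a_k,\qquad c_2(k)=b_k .$$

Let $q(k)$ be $\nu_k$ if $q=q_k$, and $-n$ otherwise. Let $o(k)=e(k)$ be $n$ if $k=0$, and $-n$ otherwise. Then $K$ has value $n$.

For $a,b\in\{0,\dots,T+1\}$, the value of $a\equiv b$ is $n$ if $a=b$. Otherwise it is $\min(a,b)\le T$, and its product with any $\nu_k$ is $-n$. Hence $[q,x,y]$ has value $\nu_k$ if $(q,x,y)$ is the $k$th configuration, and value $-n$ if it is not on the run. Similarly, $\nu_k\otimes\mathit{succ}(x,x')$ is $\nu_k$ if $x'=x+1$, and $-n$ otherwise.

Consider a transition $(Q,P)$ under an assignment. If $Q$ has value $-n$, the implication in its clause has value $n$. Otherwise $Q$ has value $\nu_k$ for some $k<T$, and this instance describes the step taken at time $k$. Then $P$ has value $\nu_{k+1}$. Since $-\nu_k+\nu_{k+1}>0$,

$$\neg Q\otimes P\otimes K=(-\nu_k)\otimes\nu_{k+1}=\nu_{k+1}>\nu_k .$$

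Thus every clause has value $n$. So does $\forall x\,y.\neg[\mathsf{acc},x,y]$, because $\mathsf{acc}$ is not on the run. The last hypothesis of $F_M$ has value $\nu_0>-n$, so $F_M$ fails. ∎

**Theorem 1.** Let $\mathcal L$ be a set of sequents with

$$\mathrm{ILL}[\otimes,\multimap,\oplus,\mathbf 0,\forall,\exists]+(S_\otimes)\ \subseteq\ \mathcal L\ \subseteq\ \mathcal N .$$

Membership in $\mathcal L$ is undecidable, even for sequents over these connectives with only unary predicates and no function symbols or constants.

*Proof.* By Lemmas 4 and 5, $\{M:F_M\in\mathcal L\}$ contains every accepting machine and no rejecting one. ∎

### 5.2 Correctness of the Term Encoding

**Lemma 6.** If $E$ is solvable, then $G_E^{\&}$ is derivable in $\mathrm{ILL}[\otimes,\multimap,\&,\forall]+(S_\otimes)$, and $G_E^!$ is derivable in $\mathrm{ILL}[\otimes,\multimap,!,\forall]+(S_\otimes)+(S_!)$. If $E$ is ranked, neither sequent is in $\mathcal N$.

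*Proof.* Let $\sigma,\rho_1,\rho_2$ solve $E$. Let $\vec y$ list the variables of $\vec x\sigma$, and let $U$ be the closed formula $\forall\vec y.p(s\sigma)$. Instantiating by $\rho_a$ gives $U\vdash p(t_a\sigma)$ for $a=1,2$.

Hence the hypothesis of $G_E^{\&}$ entails $\forall\vec y.((U\multimap g)\otimes p(s\sigma))$. By $(S_\otimes)$ it entails $(U\multimap g)\otimes U$, and therefore $g$.

Likewise the hypothesis of $G_E^!$ entails $\forall\vec y.(((U\otimes U)\multimap g)\otimes\,!p(s\sigma))$. By $(S_\otimes)$ and $(S_!)$ it entails $((U\otimes U)\multimap g)\otimes\,!U$, and therefore $g$.

Now let $r$ rank $E$, with values in $\{1,\dots,n-1\}$. On the algebra of ground terms, interpret $p$ by $r$ and $g$ by $-n$. Given $\theta$, let $m=\min(r(t_1\theta),r(t_2\theta))$. On positive values, $\otimes$ and $\&$ are both minimum, and $!$ is the identity. So the quantified formula in either sequent has value $r(s\theta)\otimes(-m)$ under $\theta$. This equals $-m$, because $r(s\theta)>m$. The hypothesis thus has value greater than $-n$, and the sequent fails. ∎

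**Lemma 7.** Let $E$ be the triple of a stack machine over $\{1,2\}$.

(i) If the machine is bounded and does not raise the alarm, then $E$ is solvable.

(ii) If it raises the alarm, then $E$ is ranked.

*Proof.* (i) Write $C\sim C'$ if the two configurations have a common reduct. By determinism this is an equivalence relation. It is preserved by adding a letter at either end of both words. Define

$$\varphi(C)=\begin{cases}\langle\varphi(C1),\varphi(C2),\varphi(C\star)\rangle&\text{if }C\sim w\,q\text{ for some }w,q,\\ \mathsf{yes}&\text{if }C\sim w\,\mathsf{start}\,\star\text{ for some }w,\\ \mathsf{no}&\text{if }C\sim w\,\mathsf{alarm}\,\star\text{ for some }w,\\ y_{[C]}&\text{otherwise,}\end{cases}$$

with one new variable $y_{[C]}$ for each class. The first case excludes the next two, since steps preserve the number of $\star$'s. The second and third exclude each other, since $\mathsf{alarm}$ has no rules and the alarm is not raised.

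In the first case the right stack of $C$ has length at most $2N$, where $N$ is the bound. Hence the recursion terminates. By induction on it, $\varphi(C)$ depends only on the class of $C$.

Put $y_{[C]}\rho_a=\varphi(aC)$. Each of the first three cases passes from $C$ to $aC$, so a second induction gives $\varphi(C)\rho_a=\varphi(aC)$ for all $C$.

Finally, put $x_C\sigma=\varphi(C)$, $\ z\sigma=z$ and $z\rho_a=\ell\sigma$. Then $\sigma$ satisfies (1), so $\ell\sigma=\ell'\sigma$. Also $x_q\sigma\rho_a=x_{aq}\sigma$. Hence $s\sigma\rho_a=t_a\sigma$.

(ii) Let $R_0$ be the set of ground terms, and let

$$R_{k+1}=\{s\theta:\ \theta\text{ ground},\ t_1\theta\in R_k,\ t_2\theta\in R_k\}.$$

These sets decrease. If one of them is empty, then $r(u)=1+\max\{k:u\in R_k\}$ ranks $E$. Let $h$ bound the length of the left stack in a run that raises the alarm. We show that $R_{h+2}$ is empty.

Otherwise, unfolding the definition gives ground substitutions $\theta_w$ for $|w|\le h+1$, with $t_a\theta_w=s\theta_{wa}$ for $|w|\le h$. For $|w|\le h$, it follows that $\theta_w$ satisfies (1), and that $x_{aq}\theta_w=x_q\theta_{wa}$.

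Define the *value* of $w\,q\,w'$ as the subterm of $x_q\theta_w$ reached by selecting components according to $w'$, if it exists. For a short configuration $C$ and $|w|\le h$, the value of $w\,C\,w'$ is then the subterm of $x_C\theta_w$ at $w'$. By (1), every step of the run preserves the value. But the first configuration has value $\mathsf{yes}$ and the last has value $\mathsf{no}$. ∎

**Lemma 8.** If $M$ rejects, then $\mathcal S_M$ raises the alarm. If $M$ accepts, then $\mathcal S_M$ is bounded and does not raise the alarm. The same holds after block coding.

*Proof.* In both cases $M$ halts.

*Calls.* Consider a call begun at step 1 on count $m$. We claim that it either stops the machine or returns with both stacks unchanged, in a time bounded in terms of $m$. It reads nothing below the topmost marker of $X$, or below the address that it pushes on $Y$.

We use induction on $m$, the case $m=0$ being immediate. The test stage preserves $m-1$, and leaves the body unless $m-1=5^hk$ with $k$ coprime to 30. In that case the simulation follows the run of $M$, representing counters $(a,b)$ by $2^a3^b5^{h-a-b}k$. It ends when $M$ halts or the factors 5 run out. The clean-up restores $m-1$. All counts in the body are at most $m-1$, so the induction hypothesis covers the nested calls.

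*The alarm.* Let $h$ bound the sum of the counters on the run of $M$, and put $m_0=5^h+1$.

If $M$ rejects, no call stops the machine, and a call on $m_0$ returns with its flag set. Starting with a marker and $m_0$ tallies on the left stack therefore raises the alarm.

If $M$ accepts, no call begun at step 1 sets its flag. A run from $w\,\mathsf{start}\,\star$ can only be prolonged by placing a marker under $w$, and it then consists of one such call. So the alarm is not raised.

*A uniform bound for calls.* Assume from now on that $M$ accepts. A call on $m_0$ then stops the machine. Put $\beta=2m_0+1$. A call on $m\ge\beta$ begins, in scale(2,2), with calls on $0,1,\dots,m_0$. It therefore stops the machine within a time independent of $m$. Thus all calls begun at step 1 take uniformly bounded time, and only calls on counts below $\beta$ can return.

*Arbitrary runs.* Consider a run from any configuration. Delete the topmost $\star$, if there is one, and everything below it. Pad both stacks with infinitely many markers. This can only prolong the run.

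After boundedly many steps, any partly executed statement is finished. Treat each call subsequently begun at step 1 as a single statement. The remaining executions of step 4 divide the run into *phases*. A phase executes part of a body, starting at an arbitrary position with arbitrary counts. It suffices to bound the variation of stack length within a phase, and the number of phases.

Within a phase, $Y$ changes by one in each round of a loop, in a fixed direction, and each call on $Y\ge\beta$ stops the machine. So every loop makes at most $\beta+2$ rounds, and every scale takes bounded time.

Each complete scale has a moment at which $X<5$ and $Y<\beta$, namely when the first call of its second loop returns. The stacks below the counts are the same at all such moments in one phase. Every moment of the phase is within bounded time of one of them, or of the start of the phase, and the first of them comes within bounded time of the start. Hence stack lengths vary by a bounded amount within a phase.

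*The number of phases.* A return to the special address ends the run. So each phase after the first begins just after a $\mathrm{call}(Y)$, with $Y=y\ge1$. Before the phase can end, it makes a call on a count of at least $y-1$. If $y>\beta$, it is therefore the last phase. It remains to show that $y$ strictly increases from one such phase to the next.

Define the *weight* $V$ as $X+cY$ in the first loop of a scale, as $X+d'Y$ in the second, and as $X$ between scales. Initially $V\ge y$. The weight changes only at a success, where it is multiplied by $d/c$. Let $\widehat V\ge V$ be obtained by replacing every prime factor 2 or 3 of $V$ by 5. Then $\widehat V$ is constant throughout the phase.

If the phase reaches step 4, there are three possibilities:

- It stays in the test stage, where $V$ is constant.
- It starts in the clean-up, where $V$ never decreases.
- It runs the entire clean-up, and ends with $V=\widehat V$.

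In each case it ends with $X=V\ge y$. Step 4 increments $X$ and exchanges the roles of the stacks. The next phase thus begins with $Y\ge y+1$.

*Coding.* From any configuration, the coded machine finishes its current block operation in boundedly many steps. It then simulates $\mathcal S_M$, getting stuck at any invalid or incomplete block. This preserves boundedness, and it preserves whether the alarm is raised. ∎

**Theorem 2.** Let $\mathcal L\subseteq\mathcal N$, and let $E$ range over triples built from variables, one binary function symbol and two constants.

(i) If $\mathcal L$ contains $\mathrm{ILL}[\otimes,\multimap,\&,\forall]+(S_\otimes)$, then it is undecidable whether $G_E^{\&}\in\mathcal L$.

(ii) If $\mathcal L$ contains $\mathrm{ILL}[\otimes,\multimap,!,\forall]+(S_\otimes)+(S_!)$, then it is undecidable whether $G_E^!\in\mathcal L$.

*Proof.* By Lemmas 7 and 8, $E_M$ is solvable if $M$ accepts and ranked if $M$ rejects. Apply Lemma 6 and the Fact. ∎

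### 5.3 Consequences

**Corollary 1.** First-order MALL with $(S_\otimes)$ and cut is undecidable, even on monadic function-free sequents. This holds for the intuitionistic and classical calculi, with or without weakening.

*Proof.* All four calculi are sound in chain models. Apply Theorem 1 to their single-conclusion sequents. ∎

**Corollary 2.** If $\mathcal C$ contains $\oplus,\mathbf 0,\exists$, then $\mathrm{Sk}[\mathcal C]$ is undecidable on monadic function-free sequents. If $\mathcal C$ contains $\&$ or $!$, then $\mathrm{Sk}[\mathcal C]$ is undecidable on the sequents $G_E^{\&}$ or $G_E^!$, respectively.

*Proof.* By Lemma 1, $\mathrm{Sk}[\mathcal C]$ contains the relevant axioms and is contained in $\mathcal N$. ∎

Hilbert's $\varepsilon$ is another way to build Skolem terms into a logic. Following [2], consider the following two rules. From $\Gamma\vdash A(t)$, infer $\Gamma\vdash A(\varepsilon_xA)$. From $\Gamma,A(x)\vdash C$, with $x$ not free in $\Gamma,C$, infer $\Gamma,A(\varepsilon_xA)\vdash C$. With these rules, no additive or exponential is needed.

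**Corollary 3.** The intuitionistic calculus for $\otimes$ and $\multimap$, with function symbols, cut and the two $\varepsilon$-rules, is undecidable.

*Proof.* Iterating the first rule gives, for each formula $A(\vec y)$, a computable tuple of terms $\vec\varepsilon_A$ such that $A(\vec t\,)\vdash A(\vec\varepsilon_A)$ for all $\vec t$. For a triple $E$, put

$$D(\vec x)=(p(t_1)\multimap p(s))\otimes(p(t_2)\multimap p(s)).$$

Suppose $E$ is solvable. Let $\vec y$ list the variables of $\vec x\sigma$, let $A(\vec y)=p(s\sigma)$, and let $\eta$ send $\vec y$ to $\vec\varepsilon_A$. Each $p(t_a\sigma\eta)$ is an instance of $A$, so it entails $A(\vec\varepsilon_A)=p(s\sigma\eta)$. Hence $\vdash D\sigma\eta$, and so $\vdash D(\vec\varepsilon_D)$.

Suppose instead that $r$ ranks $E$, with values below $n$. Interpret $p$ by $-r$ on ground terms. Interpret $\varepsilon_xA$ as the first element, in a fixed enumeration, at which $A$ attains its maximum. Both $\varepsilon$-rules are then sound. Under every assignment one factor of $D$ has value below $n$, so $\vdash D(\vec\varepsilon_D)$ fails.

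Taking $E=E_M$ gives the result. ∎

## 6 Conclusion

We asked what it costs to adapt linear logic to naïve Skolemisation. For MALL it costs decidability, and Lincoln's sequent alone is enough to cause the loss. Our arguments do not settle whether $\mathrm{ILL}[\otimes,\multimap,\forall,\exists]+(S_\otimes)$ is decidable. The first encoding needs a case distinction, and the second uses a generalised formula twice.

*Related work:* Lincoln and Shankar [18] and Bruni, Ritter and Schürmann [7] adapt Skolemisation to linear logic. Cintula, Diaconescu and Metcalfe [8] obtain parallel Skolemisation for substructural logics under witnessing conditions. Baaz, Gamsakhurdia, Iemhoff and Jalali [5, Theorem 19] show that Skolemisation forces quantifier shifts in intermediate logics, and Lemma 1(i) is the linear version of that observation. Their Example 25 derives $\exists x(A(x)\to A(f(x)))$ in a calculus of Aguilera and Baaz [1]. It is the closest precedent for our introductory example and for Lemma 6. Those logics have contraction and are undecidable before any shift is added.

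The basic predicate logics without contraction are decidable [15, 18]. Known undecidable extensions add propositional principles, such as prelinearity [20] or structural axioms [11]. To our knowledge, it had not been shown that a quantifier shift alone has this effect.

Several of our tools are borrowed. Lemma 2 is a single-use form of Avron's communication rule [3], and its proof adapts Bell's derivation of linearity from $\varepsilon$-terms [6]. Coding binary relations by comparisons of truth values is familiar from monadic Gödel logic [4]. The link between boundedness and semi-unification is due to Kfoury, Tiuryn and Urzyczyn [14], and Lemma 7(i) follows Dudenhefner's stack-machine treatment [9]. The sets $R_k$ are a form of Mycroft's iteration [21]. Lemma 8 is a variant of Hooper's construction [12], as developed in [9, 13].

*Applications:* The results limit the design of provers. A MALL prover that prenexes lemmas by $(S_\otimes)$ and composes them by cut cannot be both complete for the resulting logic and terminating. The sequents in each part of Theorem 2 share one propositional skeleton. For the enlarged logics, therefore, no decidable test on their terms can play the part that admissibility plays in [7].
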